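# Berger–Tung Coding for Federated Model Aggregation: Optimal Test Channels and the Finite-Letter Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model aggregation in federated learning can be treated as distributed lossy computation of a weighted sum of correlated Gaussian sources. Its Berger–Tung inner region allows arbitrary test channels, but is usually evaluated with Gaussian ones. What is the region itself? We answer this question as the distortion $D$ tends to zero. For every fixed nonsingular covariance, Gaussian test channels are asymptotically optimal. This fails when the local updates nearly cancel. For equicorrelated updates we determine the minimum single-letter sum rate, uniformly over all negative correlations, and show that wrapped Gaussian test channels attain it. We also determine, within a constant, the sum-rate loss of every $n$-letter Berger–Tung region against the true region. With $M$ devices and strong cancellation, it is $\frac{M-1}{2}\log(1+\frac1n\log\frac1D)$. In that regime we find the entire region up to a vanishing error for $n=1,2,3,8,24$, and when $n$ is a large enough multiple of $\log(1/D)$.

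## I. Introduction

Federated learning (FL) trains a model on data that stay on user devices. In each round, $M$ devices send local updates to a server, which needs only their weighted sum. Yang, Ding and Yuan [1] modeled the randomly rotated updates as a memoryless Gaussian source and obtained three nested rate-distortion regions:
$$\mathcal{RD}_{\rm in}^{\rm G}\subseteq\mathcal{RD}_{\rm in}\subseteq\mathcal{RD}^\star. \tag{1}$$
The last is the true region. The middle one is the Berger–Tung region [2] with arbitrary auxiliary variables. They set it aside as intractable and optimized over the first, where each auxiliary variable is a source plus Gaussian noise.

One line of research identifies cases where this restriction costs nothing [3]–[5]. These include the Gaussian CEO problem, and hence the averaging of equicorrelated updates with positive correlation.

Another line concerns sources that nearly cancel in the desired sum. This happens in FL with heterogeneous data, since near a stationary point the global gradient is small while the local gradients are not. Building on Körner and Marton [6], Krithivasan and Pradhan [7] showed that high-dimensional lattice codes can then beat Berger–Tung coding. Constant-gap results followed in [8], [9]. However, the Berger–Tung benchmark in [7] uses Gaussian auxiliaries. The comparison therefore does not show which inclusion in (1) causes the loss.

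Modulo quantizers of fixed dimension have also been studied, for Wyner–Ziv coding [10], [11] and for distributed training [12]. Their loss is known to grow with the rate [11], but that analysis concerns particular quantizers. For the Gaussian dirty multiple-access channel, Philosof and Zamir [13] conjectured that scalar modulo auxiliaries optimize the single-letter region. For aggregation under strong cancellation, we know of no earlier evaluation over all test channels.

This leads to our question: *which test channels are optimal in $\mathcal{RD}_{\rm in}$, and how far is this region from its two neighbors in (1)?* The main contributions are as follows:

- We show that every accurate test channel confines its input to a small neighborhood of a Gaussian channel code. As a result, Gaussian auxiliaries are asymptotically optimal for each fixed covariance.
- For symmetric systems, we find the single-letter sum rate up to $o(1)$, uniformly over negative correlations. It is the Gaussian formula with the source entropy replaced by the entropy of the source wrapped on a torus.
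- We find the loss of every finite-letter extension. Both gaps in (1) are unbounded, already for two devices, and no fixed number of letters makes the second gap bounded.

Section II gives the model and Section III the converse tools. Sections IV and V treat general and symmetric systems, respectively. Section VI evaluates the limits and Section VII concludes.

*Notation:* Logarithms are natural, $L=\log(1/D)$, and $o(1)$ refers to $D\to0$. For $S\subseteq[M]$ we write $\mathbf x^S=(\mathbf x_m)_{m\in S}$, and $\Sigma^S$ for a principal submatrix. The density of $\mathcal N(\mathbf 0,s\mathbf I)$ is $\phi_s$, and $\mathbf g$ is a standard Gaussian vector. We use $\Pr(\|\mathbf g\|>\sqrt n+t)\le e^{-t^2/2}$ in $\mathbb R^n$. The Gaussian tail function satisfies $Q^{-1}(\delta)\le\sqrt{2\log(1/\delta)}$, with asymptotic equality as $\delta\to0$.

For a lattice $\Lambda$, reduction mod $\Lambda$ maps onto the Voronoi cell $\mathcal V(\Lambda)$. Reduction modulo a number acts element-wise. For rate regions, $\mathcal R\lesssim\mathcal R'$ means $\mathcal R+\epsilon\mathbf 1\subseteq\mathcal R'$ for some $\epsilon=o(1)$. We write $\approx$ when this holds in both directions.

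## II. System Model and Berger–Tung Regions

Let $M\ge2$ and $(X_1,\dots,X_M)\sim\mathcal N(\mathbf 0,\Sigma)$ with $\Sigma\succ0$. Device $m$ holds the vector $\mathbf x_m\in\mathbb R^n$ of $m$-th components of $n$ independent samples. The target is $\mathbf y=\sum_mc_m\mathbf x_m$, with all $c_m\ne0$. After rescaling the source and the weights, we may assume $\Sigma\succeq\mathbf I$. Put $\tau_m=\operatorname{Var}(X_m\mid X_j,\,j\ne m)$.

**Definition 1.** An *$n$-letter scheme* of distortion $D$ consists of:

- a variable $T$ independent of the source;
- auxiliaries $U_1,\dots,U_M$, independent given $(\mathbf x,T)$, where the law of $U_m$ depends only on $(\mathbf x_m,T)$;
- an estimate $\hat{\mathbf y}(U,T)$ with $\mathbb E\|\mathbf y-\hat{\mathbf y}\|^2\le nD$.

All alphabets are standard Borel. The region $\mathcal R_n(D)$ consists of the rate vectors that satisfy, for some such scheme,
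$$\sum_{m\in S}R_m\ge\frac1nI(\mathbf x^S;U^S\mid U^{S^c},T)\qquad\text{for all nonempty }S\subseteq[M]. \tag{2}$$

For $n=1$ and constant $T$, this is the slice of $\mathcal{RD}_{\rm in}$ at distortion $D$. Our converses allow any $T$ and our constructions do not use it. The results therefore hold with or without time sharing.

Let $\mathcal R_{\rm G}(D)$ be the slice of $\mathcal{RD}^{\rm G}_{\rm in}$. It uses $U_m=X_m+V_m$ with Gaussian noise of covariance $\Sigma_V=\operatorname{diag}(q_1,\dots,q_M)$. Its constraints are
$$\sum_{m\in S}R_m\ge\frac12\log\frac{\det(\Sigma+\Sigma_V)}{\det(\Sigma^{S^c}+\Sigma_V^{S^c})\prod_{m\in S}q_m}, \tag{3}$$
and its distortion is $\mathbf c^\top(\Sigma^{-1}+\Sigma_V^{-1})^{-1}\mathbf c\le\sum_mc_m^2q_m$. Clearly $\mathcal R_{\rm G}(D)\subseteq\mathcal R_n(D)$.

Write $R^{\rm sum}_{\rm G}$ and $R^{\rm sum}_n$ for the infimal sum rates of these regions. Write $R^{\rm sum}_\star$ for the true minimum sum rate of the memoryless Gaussian source. The lattice scheme of [7, Sections 3 and 4] gives, for $D<\mathbf c^\top\Sigma\mathbf c$,
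$$R^{\rm sum}_\star\le\frac M2\log\frac{M\,\mathbf c^\top\Sigma\mathbf c}{D}. \tag{4}$$

**Remark 1.** Definition 1 covers all $n$-dimensional quantizers, including dithered, nested and learned ones, followed by ideal entropy coding or Slepian–Wolf coding of their indices.

## III. Outer Bounds on $\mathcal R_n(D)$

### A. Rate Decomposition

We first make the devices conditionally independent, a technique from [3], [5], [14]. Write $\mathbf x_m=\mathbf z_m+\mathbf e_m$, where the letters of $\mathbf z$ are i.i.d. $\mathcal N(\mathbf 0,\Sigma-\mathbf I)$ and $\mathbf e$ is an independent standard Gaussian. The scheme sees $(\mathbf z,\mathbf e)$ only through $\mathbf x$. For $B\subseteq[M]\setminus\{m\}$, define
$$q_m=\frac1n\operatorname{mmse}(\mathbf x_m\mid\mathbf z_m,U_m,T),\qquad J_m(B)=\frac1nI(\mathbf z_m;U_m\mid\mathbf x^B,T).$$
Here mmse is the minimum expected squared Euclidean error.

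**Lemma 1.** *Every scheme of distortion $D$, with rates satisfying (2), obeys:*

*(a) $\sum_mc_m^2q_m\le D$.*

*(b) $\sum_mR_m\ge\frac1nI(\mathbf z;U\mid T)+\sum_m\frac12\log\frac1{q_m}$.*

*(c) $\sum_{m\in S}R_m\ge\sum_{m\in S}\big[J_m(B_m)+\frac12\log\frac1{q_m}\big]$, where $B_m=S^c\cup\{j\in S:j<m\}$.*

*(d) $J_m(B)\ge\frac12\log\operatorname{Var}(X_m\mid X^B)-\frac1{2n}\operatorname{mmse}(\mathbf x_m\mid U_m,T,\mathbf x^B)$.*

*Proof.* See Appendix A. ∎

### B. The Channel Code Inside a Test Channel

**Definition 2.** A countable set $A\subset\mathbb R^n$ is a *$(\tau,\delta)$-code* if some randomized decoder recovers each $\mathbf a\in A$ from $\mathbf a+\sqrt\tau\,\mathbf g$ with error probability at most $\delta$.

The best test between two points at distance $d$ has average error $Q(d/(2\sqrt\tau))$. Hence a $(\tau,\delta)$-code has minimum distance
$$d_{\min}\ge2\sqrt\tau\,Q^{-1}(\delta). \tag{5}$$

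**Lemma 2.** *Let $D$ be small enough, depending only on $\mathbf c$. Take any $n$-letter scheme and append an independent random seed to $T$. For each $m$ there is a $(\tau_m,L^7D)$-code $A_m$, determined by $(U_m,T)$, with the following property. With probability at least $1-L^{-4}$, some $\hat{\mathbf x}_m\in A_m$ satisfies $\|\hat{\mathbf x}_m-\mathbf x_m\|\le\sqrt n/L$.*

*Proof.* See Appendix B. ∎

The seed changes none of the quantities in Lemma 1. The next lemma turns the sparsity of these codes into a lower bound on information.

**Lemma 3.** *Let $\mathbf x=\mathbf z+\mathbf e\in\mathbb R^k$, where $\mathbf e$ is standard Gaussian and independent of $(\mathbf z,\Xi)$. Let $p(\cdot\mid\Xi)$ be the conditional density of $\mathbf x$. Let $A$ be a countable set determined by $(U,\Xi)$, and let $w>0$ have bounded logarithm and satisfy*
$$\sum_{\mathbf a\in A}\frac{p(\mathbf a\mid\Xi)}{w(\mathbf a)}\le1 .$$
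*Suppose that, on an event $G$ of probability $1-O(L^{-4})$, some $\hat{\mathbf x}\in A$ lies within $\sqrt k/L$ of $\mathbf x$. Then*
$$I(\mathbf z;U\mid\Xi)\ge-\mathbb E[1_G\log w(\hat{\mathbf x})]-\frac k2\log(2\pi e)-O(k/L).$$

*Proof.* Put
$$F=\frac1L+\Big(1-\frac1L\Big)\sum_{\mathbf a\in A}\frac{\phi_1(\mathbf a-\mathbf z)}{w(\mathbf a)}.$$
For fixed $(U,\Xi)$, the integral of $F$ against $P_{\mathbf z\mid\Xi}$ is at most one. The Donsker–Varadhan inequality gives $I(\mathbf z;U\mid\Xi)\ge\mathbb E\log F$. Off $G$ we use $\log F\ge-\log L$. On $G$ we keep only the term $\hat{\mathbf x}$, for which
$$-\log\phi_1(\hat{\mathbf x}-\mathbf z)\le\tfrac k2\log(2\pi)+\tfrac12\big(\|\mathbf e\|+\sqrt k/L\big)^2 .$$
The right side is nonnegative and has mean at most $\frac k2\log(2\pi e)+O(k/L)$. ∎

## IV. Optimal Test Channels for a Fixed Covariance

When $\Sigma$ is fixed, the points of $A_m$ are eventually so far apart that only one of them is plausible. This gives our first result.

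**Proposition 1.** *Fix $\Sigma$, $\mathbf c$ and $0<\alpha<2\min_m\tau_m/\Sigma_{mm}$. Then $\mathcal R_n(D)\approx\mathcal R_{\rm G}(D)$, uniformly over $1\le n\le\alpha L$. In particular,*
$$R_n^{\rm sum}=\frac12\log\Big(\det\Sigma\prod_mc_m^2\Big)+\frac M2\log\frac MD+o(1).$$

*Proof.* See Appendix C. ∎

**Remark 2.** Suppose that $\det\Sigma\prod_mc_m^2>(\mathbf c^\top\Sigma\mathbf c)^M$. By (4), every finite-letter Berger–Tung region is then strictly suboptimal at small enough $D$, whatever the auxiliaries. For the difference of two unit-variance sources, the condition is that their correlation exceeds $3/5$.

## V. Optimal Test Channels Under Symmetric Assumptions

### A. Problem Formulation

Proposition 1 is not uniform in $\Sigma$, and the covariance in FL can approach singularity during training. We study this in the symmetric model of [1]. Positive correlation is covered by [3], [4], so we consider the remaining range.

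**Assumption 1.** The sources have equal variances and a common correlation $\rho\in(-\frac1{M-1},0]$. The weights are equal.

With $\Pi=\mathbf 1\mathbf 1^\top/M$, we normalize so that
$$\Sigma=\Pi+\kappa(\mathbf I-\Pi),\qquad\mathbf c=\frac{\mathbf 1}{\sqrt M},\qquad\kappa=\frac{1-\rho}{1+(M-1)\rho}\ge1. \tag{6}$$
The target has unit variance, so $D$ is the relative distortion. The parameter $\kappa$ measures the spread of the updates against their mean. Every $\tau_m$ equals $\tau=M\kappa/(\kappa+M-1)\in[1,M)$.

Assumption 1 holds throughout this section. Error terms depend only on $M$, unless a limit for $\kappa$ or $n$ is specified.

We record two benchmarks. With $\mathbf x=(X_1,\dots,X_M)$,
$$R^{\rm sum}_{\rm G}=h(\mathbf x)-\frac M2\log(2\pi eD)+o(1)=\frac M2L+\frac{M-1}2\log\kappa+o(1). \tag{7}$$
For the upper bound, take $q_m=D$ in (3). For the lower bound, $\Sigma\succeq\mathbf I$ gives $D\ge\frac1M\sum_m\frac{q_m}{1+q_m}$. Hence $\frac1M\sum_mq_m\le D/(1-MD)$, and the AM–GM inequality applies. Second,
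$$\frac M2L\le R^{\rm sum}_\star\le\frac M2L+\frac M2\log M. \tag{8}$$
The upper bound is (4). The lower bound follows from Lemma 1(a),(b), because every block code is an $n$-letter scheme for some $n$.

### B. The Single-Letter Sum Rate

For a periodic set in $\mathbb R^n$ with volume $v$ per point, call $v^{2/n}/(2\pi e)$ its *volume-to-noise ratio* (VNR). Our construction puts the modulo operation of [7] inside the test channel.

**Lemma 4.** *Let $\Lambda_0\subset\mathbb R^n$ be a lattice of VNR $\mu$ with $\Pr(\mathbf g\notin\mathcal V(\Lambda_0))\le D/L^4$. Let $q_m>0$ satisfy $\sum_mq_m\le MD$. With independent noises $\mathbf v_m\sim\mathcal N(\mathbf 0,(1-1/L)^2q_m\mathbf I)$, put*
$$\Lambda=\sqrt{M(1+D)}\,\Lambda_0,\qquad U_m=(\mathbf x_m+\mathbf v_m)\bmod\Lambda .$$
*For small $D$ these auxiliaries achieve distortion $D$. Moreover $\frac1nh(\mathbf v_m\bmod\Lambda)\ge\frac12\log(2\pi eq_m)-o(1)$, and*
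$$\frac1nI(\mathbf x^S;U^S\mid U^{S^c})\le\sum_{m\in S}\frac12\log\frac M{q_m}+\frac{|S|-1}2\log\mu+o(1).$$

*Proof.* See Appendix D. ∎

The matching converse needs a sharp comparison between arbitrary separated sets and arithmetic progressions. Let $p$ be the density of $\mathcal N(\mathbf 0,\Sigma)$, and let $p_d(\mathbf a)=\sum_{\mathbf k\in\mathbb Z^M}p(\mathbf a+d\mathbf k)$ be its wrapped version.

**Lemma 5.** *Let $A_1,\dots,A_M\subset\mathbb R$ each have minimum distance at least $d$. Let $A$ be the set of $\mathbf a\in\prod_mA_m$ with $|\sum_ma_m|<d/2$. Then*
$$\sum_{\mathbf a\in A}\frac{p(\mathbf a)}{p_d(\mathbf a)}\le1 .$$

*Proof.* See Appendix E. ∎

**Proposition 2.** *Let $\Delta=\sqrt{8M\log(1/D)}$ and $\mathbf x\sim\mathcal N(\mathbf 0,\Sigma)$. Uniformly over $\kappa\ge1$,*
$$R_1^{\rm sum}=h(\mathbf x\bmod\Delta)-\frac M2\log(2\pi eD)+o(1). \tag{9}$$
*This value is attained, with equal rates, by wrapped Gaussian test channels of period $(1+o(1))\Delta$. Moreover, $R^{\rm sum}_{\rm G}-R_1^{\rm sum}\to0$ if and only if $\kappa/L\to0$.*

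*Proof.* See Appendix F. ∎

### C. The Finite-Letter Loss

We next allow any number of letters.

**Proposition 3.** *There is $D_0>0$, depending only on $M$, such that for all $D\le D_0$, $\kappa\ge1$ and $n\ge1$,*
$$R_n^{\rm sum}-R_\star^{\rm sum}=\frac{M-1}2\log\min\Big\{\kappa,\ 1+\frac Ln\Big\}+O(1). \tag{10}$$

*Proof.* See Appendix G. ∎

**Remark 3.** Fix $D\le D_0$ and let $\kappa\to\infty$. Then $R_1^{\rm sum}$ stays bounded while (7) diverges, so the first gap in (1) is unbounded. For $\kappa\ge L$, the second gap is $\frac{M-1}2\log\log(1/D)+O(1)$. A bounded loss for all $\kappa$ requires $n=\Omega(\log(1/D))$ letters, and that many suffice.

Under strong cancellation we can describe the entire region. Let $\mathcal P(\mu)$ be the set of rate vectors for which some $q_1,\dots,q_M>0$ with $\sum_mq_m\le MD$ satisfy
$$\sum_{m\in S}R_m\ge\sum_{m\in S}\frac12\log\frac M{q_m}+\frac{|S|-1}2\log\mu\qquad\text{for all nonempty }S.$$
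Then $\mathcal P(1)$ is the lattice region of [7].

Let $\gamma_n$ be the Hermite constant, the supremum of $d_{\min}^2/v^{2/n}$ over lattices in $\mathbb R^n$. Let $\bar\gamma_n$ be the same supremum over periodic sets. The two are equal when a lattice gives the densest sphere packing. This is known for $n=1,2,3,8,24$ [18]–[21].

**Proposition 4.** *Let $D\to0$ and $\kappa/L\to\infty$.*

*(i) For fixed $n$,*
$$\mathcal P\Big(\frac{4L}{\pi e\gamma_n}\Big)\lesssim\mathcal R_n(D)\lesssim\mathcal P\Big(\frac{4L}{\pi e\bar\gamma_n}\Big).$$
*For $n\in\{1,2,3,8,24\}$ the bounds coincide, and*
$$R_n^{\rm sum}=\frac M2\log\frac MD+\frac{M-1}2\log\frac{4\log(1/D)}{\pi e\gamma_n}+o(1).$$

*(ii) If $L/n\to E\in\big(0,\frac{1-\log2}2\big)$, then $\mathcal R_n(D)\approx\mathcal P(\mu)$, where $\mu\in(1,2)$ solves $\mu-1-\log\mu=2E$.*

*Proof.* See Appendix G. ∎

## VI. Numerical Results

The following values are limits from Proposition 4, not simulations. The table gives the saving $(R_1^{\rm sum}-R_n^{\rm sum})/(M-1)$ of the best $n$-letter scheme.

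| $n$ | 2 | 3 | 8 | 24 |
|---|---|---|---|---|
| Lattice | hexagonal | face-centered cubic | $E_8$ | Leech |
| $\gamma_n$ | $2/\sqrt3$ | $2^{1/3}$ | 2 | 4 |
| Saving (bits) | 0.104 | 0.167 | 0.5 | 1 |

For $n\sim10L$ and $n\sim100L$, the sum rate exceeds the right side of (4) by about $0.413(M-1)$ and $0.140(M-1)$ bits, respectively.

## VII. Conclusion

We evaluated the Berger–Tung region of model aggregation over all test channels at high resolution. Gaussian test channels suffice for a fixed covariance. In the symmetric model they stop being optimal once $\kappa$ is of order $\log(1/D)$, while wrapped Gaussian channels remain optimal. Every fixed number of letters leaves an unbounded gap to the true region.

The sharp formulas are asymptotic in $D$. For fixed $n\notin\{1,2,3,8,24\}$, Proposition 4(i) leaves the possible gap between lattice and general sphere packings.

## Appendix A: Proof of Lemma 1

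Given $(\mathbf z,T)$, the pairs $(\mathbf x_m,U_m)$ are independent, and the law of the $m$-th pair depends only on $(\mathbf z_m,T)$. Thus
$$nD\ge\operatorname{mmse}(\mathbf y\mid\mathbf z,U,T)=n\sum_mc_m^2q_m,$$
which is (a). The Gaussian maximum-entropy bound gives
$$I(\mathbf x_m;U_m\mid\mathbf z_m,T)\ge\frac n2\log\frac1{q_m}. \tag{11}$$
Part (b) follows from $I(\mathbf x;U\mid T)=I(\mathbf z;U\mid T)+\sum_mI(\mathbf x_m;U_m\mid\mathbf z_m,T)$. In particular, finite rates force $q_m>0$.

Given $T$, we have the Markov chain $U^S\leftrightarrow\mathbf x^S\leftrightarrow\mathbf x^{S^c}\leftrightarrow U^{S^c}$. Hence
$$I(\mathbf x^S;U^S\mid U^{S^c},T)\ge I(\mathbf x^S;U^S\mid\mathbf x^{S^c},T)\ge\sum_{m\in S}I(\mathbf x_m;U_m\mid\mathbf x^{B_m},T).$$
The $m$-th term equals $nJ_m(B_m)+I(\mathbf x_m;U_m\mid\mathbf z_m,T)$, so (11) gives (c).

For (d), let $s=\operatorname{Var}(X_m\mid X^B)\ge1$. The chain rule gives
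$$nJ_m(B)=\frac n2\log s-I(\mathbf z_m;\mathbf x_m\mid U_m,T,\mathbf x^B).$$
If $s=1$, the last term vanishes. Otherwise, given $\mathbf x^B$, observing $\mathbf z_m$ is equivalent to observing $\mathbf x_m$ in independent Gaussian noise of variance $s/(s-1)\ge1$. The maximum-entropy bound and $\log(1+t)\le t$ then bound the last term by $\frac12\operatorname{mmse}(\mathbf x_m\mid U_m,T,\mathbf x^B)$.

## Appendix B: Proof of Lemma 2

Write the other sources as $\mathbf bX_m+\mathbf w$, where $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf C)$ is independent of $X_m$. Since $1/\tau_m=1/\Sigma_{mm}+\mathbf b^\top\mathbf C^{-1}\mathbf b$, we have $\mathbf C\succeq\tau_m\mathbf b\mathbf b^\top$.

Suppose we are given $(U_m,T)$ and the observation $\mathbf x_m+\sqrt{\tau_m}\,\mathbf g$. Multiply each letter of the observation by $\mathbf b$ and add independent $\mathcal N(\mathbf 0,\mathbf C-\tau_m\mathbf b\mathbf b^\top)$ noise. This simulates the other sources with the correct joint law. Next simulate their auxiliaries and output $(\hat{\mathbf y}-\sum_{j\ne m}c_j\mathbf x_j)/c_m$. This randomized estimator of $\mathbf x_m$ has mean squared error at most $nD/c_m^2$.

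Let $r=\sqrt n/(3L)$. Call $\mathbf a$ *good* for $(u,t)$ if the estimator, on input $(u,t,\mathbf a+\sqrt{\tau_m}\,\mathbf g)$, lands at distance less than $r$ from $\mathbf a$ with probability at least $1-L^7D$. Two applications of Markov's inequality give, for small $D$,
$$\Pr\big(\mathbf x_m\text{ is not good for }(U_m,T)\big)\le\frac{9L^2D}{c_m^2L^7D}\le L^{-4}.$$

Use the seed to draw an i.i.d. sequence from the conditional law of $\mathbf x_m$ given $(U_m,T)$. Scan the sequence, keeping a sample if it is good and at distance at least $2r$ from all samples kept earlier. Let $A_m$ be the set of kept samples. The open $r$-balls around them are disjoint, so the estimator decodes $A_m$ with error probability at most $L^7D$.

Almost surely, a good $\mathbf x_m$ lies in the support of the conditional law restricted to the good set. It is then within $r$ of a good sample, and so within $3r=\sqrt n/L$ of $A_m$.

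## Appendix C: Proof of Proposition 1

Consider the open ball about the origin of radius
$$\sqrt{\tau_m}\,Q^{-1}(L^7D)=(1-o(1))\sqrt{2\tau_mL}.$$
By (5), it contains at most one point of $A_m$. Estimate $\mathbf x_m$ by that point, or by zero if there is none.

With probability at least $1-L^{-4}$, we have $\|\mathbf x_m\|\le\sqrt{\Sigma_{mm}}\,(\sqrt{\alpha L}+\sqrt{8\log L})$. Since $\alpha\Sigma_{mm}<2\tau_m$, Lemma 2 shows that the error is at most $\sqrt n/L$ outside an event of probability $2L^{-4}$. The squared error never exceeds $2\|\mathbf x_m\|^2+O(L)$. By Cauchy–Schwarz, $\operatorname{mmse}(\mathbf x_m\mid U_m,T)=O(n/L^2)$.

Lemma 1(c),(d) now give
$$\sum_{m\in S}R_m\ge\frac12\log\frac{\det\Sigma}{\det\Sigma^{S^c}\prod_{m\in S}q_m}-o(1).$$
Use these same $q_m$ as Gaussian noise variances. By Lemma 1(a), they achieve distortion $D$ and are $O(D)$. The bound above therefore differs from (3) by $o(1)$, which proves $\mathcal R_n(D)\lesssim\mathcal R_{\rm G}(D)$. The sum-rate formula follows from the AM–GM inequality, with equality at $q_m=D/(Mc_m^2)$.

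## Appendix D: Proof of Lemma 4

Put $\delta=D/L^4$. Since $\mathcal V(\Lambda)$ is convex, a white Gaussian vector of variance at most $M(1+D)$ leaves it with probability at most $\delta$.

*Distortion.* Let $\mathbf s=\sum_m(\mathbf x_m+\mathbf v_m)$, which is such a vector. The server computes $\hat{\mathbf y}=(\mathbf s\bmod\Lambda)/\sqrt M$ from $\sum_mU_m$. The reduction changes $\mathbf s$ only when $\mathbf s\notin\mathcal V(\Lambda)$, and then by at most $2\|\mathbf s\|$.

For an event $H$ of probability $\beta$, Jensen's inequality and $\mathbb Ee^{\|\mathbf g\|^2/4}=2^{n/2}$ give
$$\mathbb E[\|\mathbf g\|^21_H]\le\beta\big(2n\log2+4\log(1/\beta)\big).$$
For $\beta\le\delta$ this is $O(nD/L^3)$. By Minkowski's inequality, the root-mean-square error per letter is at most
$$(1-1/L)\sqrt D+O\big(\sqrt D\,L^{-3/2}\big)\le\sqrt D .$$

*Noise entropy.* Integrate $e^{-\|\boldsymbol\lambda+\mathbf a\|^2/2}\ge e^{-\|\boldsymbol\lambda\|^2}e^{-\|\mathbf a\|^2}$ over $\mathbf a\in\mathcal V(\Lambda)$, and sum over $\boldsymbol\lambda\in\Lambda$. Since $\int_{\mathcal V(\Lambda)}e^{-\|\mathbf a\|^2}d\mathbf a\ge\pi^{n/2}/2$, we get
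$$\sum_{\boldsymbol\lambda\in\Lambda}e^{-\|\boldsymbol\lambda\|^2}\le2^{n/2+1}.$$
Let $\mathbf k$ be the lattice point nearest to $\mathbf v_m$. Then $\Pr(\mathbf k\ne\mathbf 0)\le\delta$ and $\mathbb E\|\mathbf k\|^2\le4nMD$. Condition on whether $\mathbf k=\mathbf 0$ and apply Gibbs' inequality. With $h_2$ the binary entropy,
$$H(\mathbf k)\le h_2(\delta)+4nMD+\delta(n/2+1)\log2=o(n).$$
The entropy claim follows from $h(\mathbf v_m\bmod\Lambda)\ge h(\mathbf v_m\mid\mathbf k)=h(\mathbf v_m)-H(\mathbf k)$.

*Rates.* We have
$$I(\mathbf x^S;U^S\mid U^{S^c})=h(U^S\mid U^{S^c})-\sum_{m\in S}h(\mathbf v_m\bmod\Lambda). \tag{12}$$
Expand the first term by the chain rule. Each of its first $|S|-1$ terms is at most $\log\operatorname{vol}\mathcal V(\Lambda)=\frac n2\log(2\pi eM(1+D)\mu)$. Given all the other auxiliaries, the last one is a translate of $\mathbf s\bmod\Lambda$. Its term is therefore at most $h(\mathbf s)\le\frac n2\log(2\pi eM(1+D))$. Substitution in (12) completes the proof.

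## Appendix E: Proof of Lemma 5

We use the weighted LYM inequality of Harper and of Hsieh and Kleitman [15]. Let $\omega_1,\dots,\omega_M$ be positive log-concave sequences on finite integer intervals. Put $\omega(\mathbf i)=\prod_m\omega_m(i_m)$, $|\mathbf i|=\sum_mi_m$ and $W_j=\sum_{|\mathbf i|=j}\omega(\mathbf i)$. Then every antichain $\mathcal I$ in the coordinate-wise order satisfies
$$\sum_{\mathbf i\in\mathcal I}\frac{\omega(\mathbf i)}{W_{|\mathbf i|}}\le1. \tag{13}$$

It suffices to treat finite sets $A_m=\{a_{m,1}<a_{m,2}<\cdots\}$. Two distinct comparable points of $\prod_mA_m$ have coordinate sums that differ by at least $d$. The index vectors of $A$ therefore form an antichain.

By (6), $\Sigma^{-1}=\kappa^{-1}\mathbf I+(1-\kappa^{-1})\Pi$. So for some function $\psi$,
$$p(\mathbf a)=\psi\Big(\sum_ma_m\Big)\prod_mf(a_m),\qquad f(a)=e^{-a^2/(2\kappa)} .$$
The ratio $r(a)=f(a+d)/f(a)$ is decreasing. Define $\omega_m(1)=1$ and $\omega_m(i+1)=\omega_m(i)\,r(a_{m,i})$. These sequences are log-concave.

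For $l\ge0$, separation gives $r(a_{m,i+l})\le r(a_{m,i}+ld)$ and $r(a_{m,i-l})\ge r(a_{m,i}-ld)$. Multiplying such inequalities yields, for integers $k$ of either sign,
$$\frac{\omega_m(i+k)}{\omega_m(i)}\le\frac{f(a_{m,i}+kd)}{f(a_{m,i})}.$$
Let $\mathbf a\in A$ have index vector $\mathbf i$. If $|\mathbf i'|=|\mathbf i|$, the shift $d(\mathbf i'-\mathbf i)$ leaves the factor $\psi$ unchanged. Hence
$$\frac{W_{|\mathbf i|}}{\omega(\mathbf i)}\le\sum_{|\mathbf i'|=|\mathbf i|}\frac{p(\mathbf a+d(\mathbf i'-\mathbf i))}{p(\mathbf a)}\le\frac{p_d(\mathbf a)}{p(\mathbf a)}.$$
Taking reciprocals and applying (13) proves the lemma.

## Appendix F: Proof of Proposition 2

We use two entropy facts. First, adding independent noise cannot decrease entropy on a torus. So a centered Gaussian $\mathbf x'$ with covariance at most $t^2\Sigma$ satisfies
$$h(\mathbf x'\bmod td)\le h(t\mathbf x\bmod td)=h(\mathbf x\bmod d)+M\log t. \tag{14}$$
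Second, let $k_m$ be the integer nearest to $X_m/d$. Then
$$0\le h(\mathbf x)-h(\mathbf x\bmod d)\le\sum_mH(k_m). \tag{15}$$
Since $\mathbb Ek_m^2\le4\kappa/d^2$, the right side tends to zero when $\kappa/d^2\to0$.

*Achievability.* Apply Lemma 4 with $q_m=D$ and $\Lambda_0=\sqrt{8(L+4\log L)}\,\mathbb Z$. The period is $t\Delta$, where $t^2=(1+D)(1+4\log L/L)$. The vector $\mathbf x+\mathbf v$ has covariance at most $t^2\Sigma$. By (12) and (14), $I(\mathbf x;U)$ is at most the right side of (9). Exchangeability gives $h(U^S\mid U^{S^c})\le\frac{|S|}Mh(U)$, so the equal rates $I(\mathbf x;U)/M$ satisfy (2).

*Converse.* Put $d=2\sqrt\tau\,Q^{-1}(L^7D)$. Then $d\le\Delta$ and $d=(1-o(1))\sqrt{8\tau L}$. By (5), the codes $A_m$ of Lemma 2 have minimum distance at least $d$. Form $A$ as in Lemma 5.

Since $\sum_mX_m\sim\mathcal N(0,M)$, the vector $\hat{\mathbf x}=(\hat x_1,\dots,\hat x_M)$ exists and lies in $A$ on an event $G$ of probability $1-O(L^{-4})$. Lemma 5 allows us to apply Lemma 3 with $k=M$, $\Xi=T$ and $w=p_d$:
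$$I(\mathbf z;U\mid T)\ge-\mathbb E[1_G\log p_d(\hat{\mathbf x})]-\frac M2\log(2\pi e)-o(1). \tag{16}$$

We now replace $\hat{\mathbf x}$ by $\mathbf x$, uniformly in $\kappa$. Write
$$p_d(\mathbf a)=\mathbb E\prod_m\varphi(a_m-z_m),\qquad\varphi(y)=\sum_{k\in\mathbb Z}\phi_1(y+kd).$$
For $|y|\le d/2$ we have $\phi_1(y+kd)\le\phi_1(y)e^{-d^2|k|(|k|-1)/2}$. For $d\ge2$ it follows that $\phi_1(d/2)\le\varphi\le1$ and $|\varphi'|\le O(d)\varphi$. Thus $|\log p_d|=O(L)$, and $\log p_d$ is $O(\sqrt L)$-Lipschitz. Therefore
$$-\mathbb E[1_G\log p_d(\hat{\mathbf x})]=-\mathbb E\log p_d(\mathbf x)+O(L^{-1/2})=h(\mathbf x\bmod d)+o(1).$$
Combining this with (16), Lemma 1(a),(b) and the AM–GM inequality gives
$$R_1^{\rm sum}\ge h(\mathbf x\bmod d)-\frac M2\log(2\pi eD)-o(1).$$

It remains to show that $h(\mathbf x\bmod d)\ge h(\mathbf x\bmod\Delta)-o(1)$. If $\kappa\ge\sqrt L$, then $\tau\to M$, and we use (14) with $t=\Delta/d\to1$. If $\kappa<\sqrt L$, both entropies equal $h(\mathbf x)-o(1)$ by (15). This proves (9).

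*The threshold.* By (7) and (9),
$$R_{\rm G}^{\rm sum}-R_1^{\rm sum}=\mathbb E\log\frac{p_\Delta(\mathbf x)}{p(\mathbf x)}+o(1).$$
By (15), this vanishes if $\kappa/L\to0$. Conversely, keep only the shifts $\mathbf 0$ and $\Delta(1,-1,0,\dots,0)$ in $p_\Delta$. The expectation is then at least $\mathbb E\log(1+e^\xi)$, where $\xi\sim\mathcal N(-\Delta^2/\kappa,\,2\Delta^2/\kappa)$. This stays bounded away from zero whenever $\kappa/L$ does.

## Appendix G: Proofs of Propositions 3 and 4

*A counting bound.* Suppose that $B\cup\{m\}$ omits some device $j$. The variable $(X_m-X_j)/2$ has variance $\kappa/2$ and is independent of $(X_m+X_j,X^B)$. Thus $s=\operatorname{Var}(X_m\mid X^B)\ge\kappa/2$.

Suppose also that every axis-parallel cube of side $\ell$ contains at most $\nu$ points of $A_m$. For $\mathbf u$ uniform on the centered cube of side $\ell$, Jensen's inequality gives $\phi_s(\mathbf a)\le e^{n\ell^2/(24s)}\,\mathbb E\phi_s(\mathbf a+\mathbf u)$. Hence, for every $\mathbf b$,
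$$\sum_{\mathbf a\in A_m}\phi_s(\mathbf a-\mathbf b)\le w:=\nu\,\ell^{-n}e^{n\ell^2/(12\kappa)} .$$
Apply Lemma 3 with this constant $w$ and $\Xi=(\mathbf x^B,T)$. Provided that $-\frac1n\log w\le O(\log L)$, we obtain
$$J_m(B)\ge\log\ell-\frac1n\log\nu-\frac{\ell^2}{12\kappa}-\frac12\log(2\pi e)-o(1). \tag{17}$$

*Lattices.* Let $\mu_n(\delta)$ be the infimal VNR of lattices with $\Pr(\mathbf g\notin\mathcal V)\le\delta$. Let $\bar\mu_n(\delta)\le\mu_n(\delta)$ be the infimal VNR of periodic $(1,\delta)$-codes. By (5) and Gaussian concentration,
$$\frac{2Q^{-1}(\delta)^2}{\pi e\bar\gamma_n}\le\bar\mu_n(\delta)\le\mu_n(\delta)\le\frac{2\big(\sqrt n+\sqrt{2\log(1/\delta)}\big)^2}{\pi e\gamma_n}. \tag{18}$$
The Minkowski–Hlawka theorem [18] gives $\gamma_n=\Omega(n)$. Thus $\mu_n(D/L^4)=O(1+L/n)$.

*Proof of Proposition 3.* By (8), we may replace $R_\star^{\rm sum}$ with $ML/2$. The upper bound follows from (7) and from Lemma 4 with $q_m=D$ and equal rates.

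For the lower bound, apply Lemma 1(a),(c) with $S=[M]$. If $n>L$, then $J_m\ge0$ suffices. If $n\le L$, take $\ell^2=\min\{\kappa,L/n\}$. A cube of side $\ell$ has diameter at most $\sqrt L$, so (5) allows $\nu=1$. For each $m<M$, (17) gives $J_m(B_m)\ge\log\ell-O(1)$. This proves (10).

*Proof of Proposition 4.* In both cases $n=O(L)$. We first show that
$$\mathcal P\big(\mu_n(D/L^4)\big)\lesssim\mathcal R_n(D)\lesssim\mathcal P\big(\bar\mu_n(L^8D)\big). \tag{19}$$
The first inclusion is Lemma 4.

For the second, put $\bar\mu=\bar\mu_n(L^8D)$, $\ell=(\kappa L)^{1/4}$ and $b=\sqrt{2\tau\log(n/D)}$. Then $b/\ell\to0$ and $\ell^2/\kappa\to0$. Take the points of $A_m$ in a cube of side $\ell$, and repeat them with period $\ell+2b$ in each coordinate.

Decode this periodic set by locating the enlarged cube that contains the observation and then using the decoder of $A_m$. The first step fails with probability at most $ne^{-b^2/(2\tau)}=D$. The periodic set is therefore a $(\tau,L^8D)$-code. By the definition of $\bar\mu$, we may take
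$$\nu=(\ell+2b)^n(2\pi e\tau\bar\mu)^{-n/2}.$$
The proviso in (17) holds by (18). For every $m\in S$ except the largest, we conclude that
$$J_m(B_m)\ge\tfrac12\log(\tau\bar\mu)-o(1).$$

For the largest $m\in S$, the set $B_m$ contains all other devices. Then $\operatorname{mmse}(\mathbf x_m\mid U_m,T,\mathbf x^{B_m})\le nMD$, and Lemma 1(d) gives $J_m(B_m)\ge\frac12\log\tau-o(1)$. Since $\tau\to M$, Lemma 1(a),(c) prove (19).

Part (i) follows from (18) and (19).

For part (ii) we use Poltyrev's theorem [16], [17]. For fixed VNR $\mu\in(1,2)$, the least error probability of an $n$-dimensional constellation in unit Gaussian noise is
$$\exp\Big\{-\frac n2(\mu-1-\log\mu)+o(n)\Big\}.$$
Lattices attain this value, and the lower bound holds for the average error probability of any constellation. The exponent is continuous and strictly increasing in $\mu$. Both $D/L^4$ and $L^8D$ equal $e^{-nE+o(n)}$. Hence both VNRs in (19) converge to the solution of $\mu-1-\log\mu=2E$, which completes the proof.
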